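# Consistent Truthful Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which parameters of a distribution on $[0,1]$ can be estimated consistently, without payments, when every sample is held by an individual who wants to minimize its expected distance from the estimate. The answer depends on the smoothness of the distribution and on the notion of truthfulness. For Hölder densities of order $s>1$, *every* continuous parameter has a consistent randomized estimator under which honesty is an exact Bayes–Nash equilibrium, for all densities in the class at once. For the population mean, the minimax mean squared error of such estimators is $n^{-(s-1)/(2s+1)}$ up to logarithmic factors. For $s<1$ it is bounded away from zero. In dominant strategies, neither randomization nor smoothness helps. On any dense family, such as the positive polynomial densities, a parameter that ranges over an interval can be estimated consistently if and only if it is a generalized quantile.

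## 1. Introduction

The least we ask of an estimator is *consistency*: with enough data, it should find the right answer. Even this is in doubt when the people who supply the data care about the result. Suppose a town wants to set its library budget to the average amount that its residents favor, and surveys $n$ of them. If it averages the responses, a respondent who favors a large budget does best by naming the largest permitted amount. Her gain is only of order $1/n$, but lying costs her nothing. Nearly everyone is in the same position, so a larger survey does not remove the bias.

Caragiannis, Procaccia, and Shah (2016) studied estimators that offer no such opportunity. By a theorem of Moulin (1980), the deterministic, anonymous, range-respecting ones are *generalized medians*, which return the median of the reports and of $n-1$ fixed "phantom" values. Caragiannis et al. proved that for distributions on $[0,1]$, the best of these estimates the mean with worst-case mean squared error $1/16$, even as $n\to\infty$.

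This bound leaves three ways out. The estimator could randomize. The distribution could have a smooth density, whereas the hard distributions of Caragiannis et al. consist almost entirely of atoms. And since the other respondents are random, honesty could be required to be optimal in expectation over their samples, instead of for every realization. This leads to our question:

> *Can the population mean be estimated both truthfully and consistently? More generally, which parameters can, and how fast?*

### 1.1. Our Results

We use the standard model of randomized mechanisms without money, in which an individual's cost is her expected distance from the estimate. An estimator is *truthful at* a distribution if honesty is a Bayes–Nash equilibrium when the samples come from that distribution.

Our first result (Theorem 3.2 and Corollary 3.3) concerns a Hölder class of densities of order $s>1$. Every continuous parameter has a uniformly consistent estimator that is truthful at every density in the class. The estimator asks each individual only for her sample.

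Our second result (Theorem 4.3) is a matching lower bound for the mean. Let $R_n$ be the minimax mean squared error among estimators that are truthful at every density in the class. Then, for positive constants $A$,

$$\frac{n^{-\frac{s-1}{2s+1}}}{A\log^5 n}\le R_n\le A\Big(\frac{\log n}{n}\Big)^{\frac{s-1}{2s+1}}\quad\text{if } s>1,\qquad\qquad R_n\ge\frac1A\quad\text{if } s<1 .$$

Without incentives the rate is $1/n$, and smoothness plays no role. With incentives there is a threshold at Lipschitz densities. Above it, the exponent is the classical one for the error in estimating the *derivative of the density* (Stone, 1980). We do not settle the boundary case $s=1$.

Our third result (Theorem 5.2) characterizes what can be estimated in dominant strategies. On any dense family of densities, a parameter that ranges over an interval has a consistent truthful randomized estimator if and only if generalized medians already estimate it. The theorem assumes no anonymity, continuity, or rate of convergence. Moreover, there is a *finite* set of polynomial densities on which every dominant-strategy estimator of the mean has worst-case mean squared error at least $1/65$, for every $n$ (Corollary 5.5).

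### 1.2. Related Work

The closest work is that of Caragiannis et al. (2016), who also raise the question of parameters other than the mean. Ehlers et al. (2002) extend Moulin's theorem to randomized rules that are truthful for *all* single-peaked utilities. Truthfulness for expected distance (Procaccia & Tennenholtz, 2013) admits many more rules. Feldman and Wilf (2013) pose their characterization as an open problem, and Theorem 5.2 describes their consistent limits without needing one.

Feldman and Wilf also show that an even lottery between the sample mean and a random report is truthful, and that its ratio of $3/2$ for least squares is optimal. Huang et al. (2026) find the optimal ratios for linear regression, following Dekel et al. (2010) and Chen et al. (2018). These are constant-factor guarantees on worst-case inputs, and they do not give consistency.

Mixing a desired rule with a rarely used, strictly truthful one is a known idea, and we use it. Núñez and Pivato (2019) apply it to Bayesian voting in large electorates, where a voter is rarely pivotal. Nissim et al. (2012) apply it when the designer can restrict how agents use the outcome. On its own it fails for the mean (Example 3.1). Hao and Duan (2026) give a Bayesian truthful averaging mechanism for squared costs, built from knowledge of the priors.

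Hellwig (2021) derives generalized medians in a continuum population from *group* strategyproofness. We assume only individual incentives.

## 2. Model and Notions of Truthfulness

There are $n$ individuals, holding independent samples $x_1,\dots,x_n$ from a distribution $P$ on $[0,1]$. An *estimator* $M$ is a measurable map from reports $\mathbf x\in[0,1]^n$ to a random estimate $Y=M(\mathbf x)\in[0,1]$. Its mean squared error (MSE) for a parameter $\theta$ is $\mathbb E_P(Y-\theta(P))^2$. A sequence of estimators is *consistent* on a family if its MSE tends to zero at each member.

We identify a distribution with its density when it has one. We write $\mu(P)$ for the mean, $\delta_z$ for the point mass at $z$, and $|\nu|$ for the mass of a measure $\nu$. The letter $A$ denotes positive constants that may change from line to line and never depend on $n$ or on the estimator.

An individual with value $z$ has cost $\mathbb E|Y-z|$. Define

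$$C(z;P)=\mathbb E_P|Y-z|,\qquad K_i(z,w;P)=\mathbb E_P|M(w,\mathbf x_{-i})-z|,\qquad K=\sum_iK_i .$$

Thus $K_i$ is the cost of individual $i$ when her value is $z$, she reports $w$, and the others are honest.

**Definition 2.1.** *An estimator is truthful at $P$ if $K_i(z,z;P)\le K_i(z,w;P)$ for all $i$ and all $z,w\in[0,1]$. It is dominant-strategy truthful if $\mathbb E|M(z,\mathbf x_{-i})-z|\le\mathbb E|M(w,\mathbf x_{-i})-z|$ for all $i,z,w$ and all fixed $\mathbf x_{-i}$.*

A dominant-strategy truthful estimator is truthful at every $P$. If an estimator is truthful at every member of a family, the individuals need not know which member is the true one.

For bounded $\Psi$, the quantity $\mathbb E_P\Psi(Y)$ is a polynomial in $P$. Its derivative along a signed measure $v$ of total mass zero is

$$D_v\mathbb E_P\Psi(Y)=\sum_i\int\mathbb E_P\Psi(M(w,\mathbf x_{-i}))\,v(dw).\tag{1}$$

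In particular, $D_vC(z;P)=\int K(z,w;P)\,v(dw)$. This gives a distributional form of a standard fact about joint deviations (Lu et al., 2010; Feldman & Wilf, 2013).

**Lemma 2.2.** *If $M$ is truthful at every distribution and $0\le Q\le P$, then $C(z;Q+(1-|Q|)\delta_z)\le C(z;P)$.*

*Proof.* Along the segment from $P$ to the other distribution, the derivative of $C(z;\cdot)$ is $\int[K(z,z)-K(z,w)]\,(P-Q)(dw)\le0$. ■

We will specify lotteries through their cost functions.

**Lemma 2.3.** *If $V:[0,1]\to\mathbb R$ is convex and $1$-Lipschitz, and $V(0)+V(1)=1$, then $V(z)=\mathbb E|Y-z|$ for a random variable $Y\in[0,1]$.*

*Proof.* Let $Y$ have CDF $(1+V'_+)/2$ on $[0,1)$, with the remaining mass at $1$. Its cost function has the same right derivative as $V$, and the same sum of values at $0$ and $1$. ■

**Definition 2.4.** *For $s,L>0$, let $q=\lceil s\rceil-1$. The Hölder norm $\|u\|_s$ is the largest of the sup norms of $u,u',\dots,u^{(q)}$ and the $(s-q)$-Hölder constant of $u^{(q)}$. The class $\mathcal H(s,L)$ consists of the densities $f$ on $[0,1]$ with $\|f-1\|_s\le L$.*

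## 3. Smooth Distributions

We begin with an example that shows both the obstacle and the way around it.

**Example 3.1.** Return the sample mean with probability $1-\varepsilon$, and a random report otherwise. An individual who exaggerates by $d$ gains $(1-\varepsilon)d/n$ and loses $\varepsilon d/n$. Truthfulness requires $\varepsilon\ge1/2$, which rules out consistency.

Now suppose that each report $w$ lowered the cost function by a narrow bump at $w$, of height a large multiple of $1/n$. An individual would collect this reward only by reporting close to her true value. Give the bump shallow side lobes, so that its low-order moments vanish. When the reports come from a smooth density, the $n$ bumps then nearly cancel. Each individual still feels her own bump in full, but the lottery barely changes. By Lemma 2.3, the modified function remains a cost function provided that it stays convex and meets the other two conditions. Convexity is where $s>1$ is needed.

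**Theorem 3.2.** *Let $s>1$ and $L>0$. Let $\phi:[0,1]\to\mathbb R^d$ be infinitely differentiable, and let $g:\mathbb R^d\to[0,1]$ have bounded continuous first and second derivatives. Put $\bar\phi=\frac1n\sum_i\phi(x_i)$ and $T=g(\bar\phi)$. For all large $n$ there is an anonymous estimator such that, for every $f\in\mathcal H(s,L)$,*

1. *$K_i(z,w;f)>K_i(z,z;f)$ for all $i$ and all $w\ne z$, and*
2. *$\mathbb E_f(Y-T)^2\le A(\log n/n)^{(s-1)/(2s+1)}$.*

*Proof.* We build the bumps, show that they cancel, define the estimator, and then check incentives and accuracy. Constants may depend on $s,L,\phi,g$. Set

$$h=(\log n/n)^{1/(2s+1)},\qquad u=(w-z)/h,\qquad\Delta=\min(1,u^2).$$

We assume that $n$ is large. In particular, $h\le1/6$ and $h^{-3}\le n$.

*Step 1: Two kernels.* We construct smooth functions $\sigma(z,w)$ and $k(z,w)$ on $[0,1]^2$. They vanish for $|u|\ge1$, their partial derivatives of order $j\le3$ are bounded by $Ah^{-j}$, and they satisfy:

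- (a) for each $z$, both are orthogonal on $[0,1]$ to all polynomials in $w$ of degree less than $s$;
- (b) $\sigma(z,z)=1$ and $-\frac18\le\sigma(z,w)\le1-\frac78\Delta$;
- (c) $|k(z,w)-(w-z)|\le A\Delta$.

Let $b(u)=\exp(-u^2/(1-u^2))$ for $|u|<1$, and $b(u)=0$ otherwise. Then $1-A\Delta\le b\le1-\Delta$.

Given a smooth $\zeta$ supported in $[-1,1]$, let $q_z$ be the polynomial of degree less than $s$ for which $\zeta(u)-u^2b(u)q_z(u)$ is orthogonal to all such polynomials on $[-z/h,(1-z)/h]$. This interval contains $[0,1]$ or $[-1,0]$, so the Gram matrix of the monomials under the weight $u^2b(u)$ is uniformly positive definite. Hence the coefficients of $q_z$ are $O(\|\zeta\|_{L^1})$, and their $j$th derivatives in $z$ are $O(h^{-j})$.

For $\sigma$, take $\zeta(u)=b(u/\kappa)$, with the constant $\kappa\le1$ so small that $|q_z|\le1/8$ on $[-1,1]$, and put $\sigma=\zeta-u^2bq_z$. For $k$, take $\zeta(u)=ub(u)$ and put $k=h(\zeta-u^2bq_z)$. Property (a) holds by construction, and (b) and (c) follow from the bounds on $b$.

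*Step 2: Cancellation.* Define

$$\bar\sigma(z)=\frac1n\sum_i\sigma(z,x_i),\qquad\bar k(z)=\frac1n\sum_ik(z,x_i),\qquad N(\mathbf x)=\|\bar\sigma\|_{C^2}+\|\bar k\|_{C^2}.$$

Let $N(\mathbf x_{-i})$ be the same quantity with the $i$th terms omitted. We claim that if $\rho$ is a sufficiently large constant multiple of $h^{s-1}$, then

$$\Pr\nolimits_f[N(\mathbf x_{-i})>\rho]\le n^{-3}\qquad\text{for all }f\in\mathcal H(s,L).\tag{2}$$

Fix $z$ and $j\le2$. Differentiating (a) shows that $\partial_z^j\sigma(z,\cdot)$ is orthogonal to the Taylor polynomial of $f$ at $z$. On the support, this polynomial is within $Ah^s$ of $f$. So $\partial_z^j\sigma(z,x_1)$ has mean at most $Ah^{s+1-j}$ in absolute value. Its variance is at most $Ah^{1-2j}$, and it is bounded by $Ah^{-j}$.

Since $nh^{2s+1}=\log n$, Bernstein's inequality bounds the empirical average by $Ah^{s+1-j}$, except with probability $n^{-6}$. The same holds for $k$. A union bound over a grid of mesh $n^{-2}$, together with the bound $Ah^{-3}\le An$ on third derivatives, proves (2).

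Note that $\rho\ge n^{-1/2}$, and that one report contributes at most $Ah^{-2}/n\le\rho$ to $N$.

*Step 3: The estimator.* Let $B$ be a large constant, to be fixed in Step 4. Let $\varepsilon=B'\rho$, where the constant $B'$ is large in terms of $B$. Fix a smooth $\chi:[0,1]\to[0,1]$ that equals $0$ on $[0,\frac13]$ and $1$ on $[\frac23,1]$. Define

$$\begin{aligned}
m(z)&=g\big(\bar\phi-\phi'(z)\bar k(z)\big),\\
W(z)&=(1-2\varepsilon)\big(|z-m(z)|-|z-T|\big)-B\bar\sigma(z),\\
V(z)&=(1-2\varepsilon)|z-T|+\frac\varepsilon n\sum_i|z-x_i|+\varepsilon\,\frac{z^2-z+1}2\\
&\qquad+W(z)-\chi(z)W(0)-(1-\chi(z))W(1).
\end{aligned}$$

Here $m(z)$ is a version of $T$ that is insensitive, to first order, to a report near $z$. The last two terms of $V$ ensure that $V(0)+V(1)=1$.

Suppose that $N(\mathbf x)\le3\rho$. Then

$$V(z)=(1-2\varepsilon)|z-m(z)|+\frac\varepsilon n\sum_i|z-x_i|+\varepsilon\,\frac{z^2-z+1}2+e(z),\tag{3}$$

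where $\|m-T\|_{C^2}$ and $\|e\|_{C^2}$ are at most $A(B+1)\rho\le\varepsilon/4$. Replacing $|z-m(z)|$ in (3) by either $z-m(z)$ or $m(z)-z$ gives a convex function, because the quadratic term has second derivative $\varepsilon$. So $V$, their maximum, is convex. Its slope is at most

$$(1-2\varepsilon)(1+\varepsilon/4)+\varepsilon+\varepsilon/2+\varepsilon/4\le1$$

in absolute value. By Lemma 2.3, $V$ is the cost function of a lottery.

Let $\omega(\mathbf x)$ be $3-N(\mathbf x)/\rho$, truncated to $[0,1]$. The estimator draws from this lottery with probability $\omega(\mathbf x)$, and returns $1/2$ otherwise.

*Step 4: Incentives.* First fix $\mathbf x_{-i}$ with $N(\mathbf x_{-i})\le\rho$. Then $N(\mathbf x)\le2\rho$ and $\omega=1$, whatever $i$ reports. Let her value be $z$, and change her report from $z$ to $w$. Up to (4), the constants $A$ do not depend on $B$ or $B'$.

The argument of $g$ in $m(z)$ changes by $(\phi(w)-\phi(z)-\phi'(z)k(z,w))/n$. By (c) and $(w-z)^2\le\Delta$, this has norm at most $A\Delta/n$. Together with (b), this shows that

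$$(1-2\varepsilon)|z-T|+W(z)=(1-2\varepsilon)|z-m(z)|-B\bar\sigma(z)$$

increases by at least $(7B/8-A)\Delta/n$.

Next suppose that $\chi(z)>0$, so that $z>1/3$. Then $\sigma(0,z)=k(0,z)=0$, and $\sigma(0,w)=k(0,w)=0$ unless $\Delta=1$. We have

$$W(0)=(1-2\varepsilon)(m(0)-T)-B\bar\sigma(0).$$

The gradient of $m(0)-T$ with respect to $\bar\phi$ has norm at most $A|\bar k(0)|\le A\rho$, and its derivative with respect to $\bar k(0)$ is bounded by $A$. Since $\sigma\ge-1/8$, the value $W(0)$ increases by at most $\big((B/8+A)\Delta+A\rho|w-z|\big)/n$. The same bound holds for $W(1)$ when $\chi(z)<1$.

Finally, the second term of $V(z)$ increases by $\varepsilon|w-z|/n$. In total, her cost increases by at least

$$\frac{(3B/4-A)\Delta+(\varepsilon-A\rho)|w-z|}{n}\ge\frac{\varepsilon|w-z|}{2n},\tag{4}$$

once $B$ and then $B'$ are chosen large enough.

Now let $\mathbf x_{-i}$ be arbitrary. The value $V(z)$ is bounded by $A$, and both $V(z)$ and $N$ are $A$-Lipschitz in $x_i$, since $h^{-3}\le n$. So her cost $\omega V(z)+(1-\omega)|z-\frac12|$ is Lipschitz in her report with constant $A/\rho\le A\sqrt n$. By (2) and (4),

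$$K_i(z,w;f)-K_i(z,z;f)\ge|w-z|\Big(\frac\varepsilon{4n}-An^{-5/2}\Big).$$

This is positive for $w\neq z$, because $\varepsilon\ge n^{-1/2}$.

*Step 5: Accuracy.* With probability at least $1-n^{-3}$ we have $\omega=1$. In that case (3) gives $\big|V(z)-|z-T|\big|\le A\varepsilon$ for all $z$. For $y,T\in[0,1]$,

$$(y-T)^2=\int_0^1\big(|y-z|-|T-z|\big)\,dz+(1-2T)(y-T).$$

Taking expectations over the lottery, whose mean is $V(0)$, bounds the conditional value of $\mathbb E(Y-T)^2$ by $A\varepsilon$. The remaining event contributes at most $n^{-3}$. ■

Inequality (4) gives more than the theorem states. With probability at least $1-n^{-2}$, nobody would want to change her report even after seeing all the others.

**Corollary 3.3.** *Let $s>1$. Among estimators that are truthful at every $f\in\mathcal H(s,L)$, the mean can be estimated with worst-case MSE at most $A(\log n/n)^{(s-1)/(2s+1)}$. Every parameter $\theta:\mathcal H(s,L)\to[0,1]$ that is continuous in the sup norm can be estimated with worst-case MSE tending to zero.*

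*Proof.* Since $f\le1+L$, the mean lies in a compact subinterval of $(0,1)$. Take $\phi(w)=w$, and let $g$ be the identity on that subinterval. Then $\mathbb E(T-\mu(f))^2\le A/n$.

The class $\mathcal H(s,L)$ is compact in the sup norm, and moments separate its points. By the Stone–Weierstrass theorem, $\theta$ is a uniform limit of polynomials in finitely many moments. After a smooth truncation, these have the form $g(\int\phi f)$ with $g$ as in Theorem 3.2. Apply the theorem, letting the approximation error tend to zero slowly enough with $n$. ■

## 4. Rough Distributions

The estimator above works because it can tell one individual's bump from the smooth background. We now show that when the background is itself random and rough, *no* estimator can reward honesty by much.

Let $\alpha$ be a bounded density supported on a closed interval $J\subseteq[0,1]$. Define

$$I(\alpha;P)=\iint\big[K(z,w;P)-K(z,z;P)\big]\alpha(z)\alpha(w)\,dz\,dw.$$

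This is the expected penalty, summed over individuals, for having a value drawn from $\alpha$ and reporting an independent draw. We expand it across scales.

Fix $\ell>0$ and put $\ell_j=2^{-j}\ell$. Rescaled Daubechies wavelets of high enough order (Daubechies, 1992) give an orthonormal basis $(\psi_\lambda)$ of $L^2(\mathbb R)$, divided into levels $j\ge0$, with the following standard properties.

- A function of level $j$ is supported on an interval of length $\ell_j$, and each point lies in at most $A$ of these intervals. Its $i$th derivative is bounded by $A\ell_j^{-1/2-i}$ for $0\le i\le\lceil s\rceil$.
- Functions of level $j\ge1$ are orthogonal to linear functions.
- The expansion of a $1$-Lipschitz function up to level $j$ has uniform error at most $A\ell_j$.

We keep only those $\lambda$ whose interval meets $J$, and write $|\lambda|$ for the level. Constants may now depend on $s$ and on the ratio $|J|/\ell$, so level $j$ has at most $A2^j$ members. Put

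$$v_\lambda=\alpha\cdot\Big(\psi_\lambda-\int\alpha\psi_\lambda\Big),\qquad y_0=\min J-\ell .$$

**Lemma 4.1.** *There are functions $\Psi_\lambda$ with $\sum_{|\lambda|=j}|\Psi_\lambda(y)|\le A\ell_j^{3/2}\,\mathbf 1[y>y_0]$ such that, for every estimator and every $P$,*

$$I(\alpha;P)=-\sum_{j\ge0}\sum_{|\lambda|=j}D_{v_\lambda}\mathbb E_P\Psi_\lambda(Y).\tag{5}$$

*For fixed $n$, the series converges uniformly in $P$.*

*Proof.* Let $J'=[y_0,\max J+\ell]$, and let $y^*$ be the point of $J'$ nearest to $y$. Put $\gamma(y,z)=|y^*-z|-|y_0-z|$. For $z\in J'$,

$$|y-z|=\gamma(y,z)+|y-y^*|+|y_0-z|.$$

Terms that depend only on $y$, or only on $z$, cancel in $I$. So we may replace $K$ by the function $K^\gamma$ defined using the cost $\gamma$. With

$$K^\circ(z,w)=K^\gamma(z,w)-\int K^\gamma(z,w')\alpha(w')\,dw',$$

we have $I=-\int K^\circ(w,w)\alpha(w)\,dw$.

The function $K^\circ(\cdot,w)$ is $4n$-Lipschitz. Expand it in the basis, evaluate at $w$, and integrate against $\alpha$. This gives the uniformly convergent series

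$$I=-\sum_j\sum_{|\lambda|=j}\iint\psi_\lambda(z)K^\gamma(z,w)v_\lambda(w)\,dz\,dw.$$

By (1), this is (5) with $\Psi_\lambda(y)=\int\gamma(y,z)\psi_\lambda(z)\,dz$.

If $y\le y_0$, then $\gamma(y,\cdot)=0$. At level $0$, the bound follows from $|\gamma|\le|J'|\le A\ell$. On $J'$, which contains all the supports, $\gamma(y,\cdot)$ is $2$-Lipschitz and linear on each side of $y^*$. So at level $j\ge1$, at most $A$ coefficients are nonzero, and each is bounded by $A\ell_j^{3/2}$. ■

To make the derivatives in (5) small on average, we randomize $P$ in the directions $v_\lambda$. Let $\xi_\lambda$ be independent, with density $\pi(\xi)\propto\exp(-1/(1-\xi^2))$ on $(-1,1)$. The *$s$-roughening* of $\alpha$ is the random density

$$r=\alpha+\sum_j\sum_{|\lambda|=j}a_j\ell_j^{1/2}\xi_\lambda v_\lambda,\qquad a_j=\frac{a\,2^{-js}}{(j+1)^2}.$$

Level $j$ contributes at most $Aa_j\alpha$ in absolute value. We fix the constant $a>0$ so small that $\alpha/2\le r\le2\alpha$ always holds.

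Let $S_j=\max_{|\lambda|=j}|(\pi'/\pi)(\xi_\lambda)|$. With $U=1/(1-\xi^2)$, we have $|\pi'/\pi|\le2U^2$ and $\mathbb Ee^U<\infty$. Hence

$$\Pr[S_j>t]\le A2^je^{-\sqrt{t/2}},\qquad(\mathbb ES_j^2)^{1/2}\le A(j+1)^2.\tag{6}$$

**Lemma 4.2.** *Let $P=Q+pr$ be a probability distribution, where the measure $Q$ and the number $p>0$ are fixed. The expectation of the level-$j$ part of (5) is at most*

$$\frac{A\ell_j}{p\,a_j}\,\mathbb E\big[S_j\mathbf 1[Y>y_0]\big]\tag{7}$$

*in absolute value. If $s<1$, then $\mathbb E\,I(\alpha;P)\le A(\ell/p)\Pr[Y>y_0]^{1/2}$.*

*Proof.* We have $D_{v_\lambda}=(pa_j\ell_j^{1/2})^{-1}\partial/\partial\xi_\lambda$. Integrating by parts, as in the van Trees inequality (Gill & Levit, 1995),

$$\mathbb E\Big[\frac\partial{\partial\xi_\lambda}\mathbb E_P\Psi_\lambda(Y)\Big]=-\mathbb E\Big[\frac{\pi'}\pi(\xi_\lambda)\,\Psi_\lambda(Y)\Big].$$

Summing over the level and using Lemma 4.1 gives (7). By Cauchy–Schwarz and (6), the bound (7) is at most $A(\ell/p)2^{-j(1-s)}(j+1)^4\Pr[Y>y_0]^{1/2}$. This is summable when $s<1$. ■

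The last bound does not depend on $n$, which is the source of the threshold.

**Theorem 4.3.** *Let $s,L>0$. Let $M$ be truthful at every $f\in\mathcal H(s,L)$, and let $R$ be its worst-case MSE for the mean on this class. If $s<1$, then $R\ge1/A$. If $s\ge1$ and $n$ is large, then $R\ge n^{-(s-1)/(2s+1)}/(A\log^5n)$.*

*Proof.* We show that tracking the mean requires a constant penalty $I$, and then that such a penalty is costly.

Let $\alpha$ be a smooth density supported in $J=[0.8,0.9]$, and let $\beta$ be its translate by $0.1$. Take $\ell=0.1$, so that $y_0=0.7$, and let $r$ be the $s$-roughening of $\alpha$. For $\tau\in[0,1]$, put

$$f_\tau=1+\eta(r-\alpha)+\eta\tau(\beta-\alpha).$$

Level $j$ of $r-\alpha$ has Hölder norm at most $Aa_j2^{js}$, which is summable. So for a small constant $\eta>0$, we always have $f_\tau\in\mathcal H(s,L)$, $f_\tau-\eta r\ge1/2$, and $\mu(f_\tau)\le0.6$. In particular, $\Pr[Y>y_0]\le100R$.

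*The penalty must be large.* By (1) and truthfulness,

$$\frac d{d\tau}\int\alpha(z)C(z;f_\tau)\,dz=\eta\iint\alpha(z)K(z,w;f_\tau)(\beta-\alpha)(w)\,dw\,dz\ge-\eta\,I(\alpha;f_\tau).\tag{8}$$

For $z\in J$, the cost $C(z;f_\tau)$ is within $\sqrt R$ of $z-\mu(f_\tau)$. Also $\mu(f_1)-\mu(f_0)=\eta/10$. Therefore

$$\int_0^1I(\alpha;f_\tau)\,d\tau\ge\frac1{10}-\frac{2\sqrt R}\eta .$$

We may assume that $\sqrt R\le\eta/40$. Then some fixed $\tau$ satisfies $\mathbb E\,I(\alpha;f_\tau)\ge1/20$. If $s<1$, Lemma 4.2 gives $1/20\le A\sqrt R$, as required.

Now let $s\ge1$. Split (5) at a level $j^*$ with $2^{j^*}$ within a factor of two of $n^{1/(2s+1)}$, and write $\Gamma=n^{(s-1)/(2s+1)}$. We use the inequality $\mathbb E[X\mathbf 1_E]\le t\Pr[E]+\mathbb E(X-t)_+$ twice.

*Coarse levels.* For $j\le j^*$, (6) gives $\mathbb E(S_j-A\log^2n)_+\le n^{-2}$. By (7), these levels contribute at most

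$$A\sum_{j\le j^*}2^{j(s-1)}(j+1)^2\,(R\log^2n+n^{-2})\le A\,\Gamma\,(R+n^{-2})\log^5n .$$

*Fine levels.* By (1), $D_{v_\lambda}\mathbb E_{f_\tau}\Psi_\lambda(Y)=\mathbb E_{f_\tau}[\Psi_\lambda(Y)Z_\lambda]$, where $Z_\lambda=\sum_iv_\lambda(x_i)/f_\tau(x_i)$. Given $f_\tau$, the summands are independent, with mean zero, variance at most $A$, and absolute value at most $A2^{j/2}$. Bernstein's inequality and a union bound give

$$\mathbb E\Big(\max_{|\lambda|=j}|Z_\lambda|-t_j\Big)_+\le n^{-2}\qquad\text{for }t_j=A(\sqrt n+2^{j/2})(j+\log n).$$

By Lemma 4.1, these levels contribute at most

$$A\sum_{j>j^*}2^{-3j/2}(t_jR+n^{-2})\le A\,\Gamma\,(R+n^{-2})\log n .$$

Altogether, $1/20\le A\Gamma(R+n^{-2})\log^5n$, which proves the theorem. ■

## 5. Dense Families of Distributions

We turn to dominant strategies. Accuracy is still required only on well-behaved densities, but truthfulness must now hold everywhere. Call a family $\mathcal D$ of strictly positive continuous densities on $[0,1]$ *dense* if it is dense, in the sup norm, among all such densities. The positive polynomial densities are an example.

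**Definition 5.1.** *A parameter $\theta:\mathcal D\to[0,1]$ is a generalized quantile if there is a nondecreasing $H:[0,1]\to[0,1]$ such that $\theta(f)=\inf\{y:F(y)+H(y)\ge1\}$ for every $f\in\mathcal D$, where $F$ is the CDF of $f$.*

These are the limits of generalized medians identified by Caragiannis et al. (2016), with $H$ describing the phantoms.

**Theorem 5.2.** *Let $\mathcal D$ be dense, and let $\theta:\mathcal D\to[0,1]$ be a parameter whose range has an interval as its closure. The following are equivalent.*

1. *Some estimators that are truthful at every distribution are consistent for $\theta$ on $\mathcal D$.*
2. *Some dominant-strategy truthful estimators are consistent for $\theta$ on $\mathcal D$.*
3. *$\theta$ is a generalized quantile.*

The condition on the range excludes rules such as a majority vote between $0$ and $1$.

Classical arguments move groups of individuals to a common point. This creates atoms, where consistency on $\mathcal D$ promises nothing. Our remedy is to replace each atom by a narrow rough density. In the next two lemmas, estimators are truthful at every distribution.

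A *template* is a distribution consisting of finitely many atoms and a bounded piecewise continuous density. That density may include a fixed multiple of a roughening, and is otherwise deterministic. We say that $P'$ arises from $P$ by *moving mass to $z$* if $P'=P-\nu+|\nu|\delta_z$ for some $0\le\nu\le P$.

Let $1/h\ge4$ be an integer, and divide $[0,1]$ into cells of width $h$. Let $\alpha_i$ be uniform on cell $i$, and let $r_i$ be its $\frac12$-roughening with $\ell=h$. Let $p_i$ be uniform on $[h^2,2h^2]$. Draw all of these independently of each other and of the template, and put $p_0=1-\sum_{i\ge1}p_i\ge1/2$.

Given a template $P$, obtain $\tilde P$ by replacing each $\delta_z$ with the density $r_i$ of the cell containing $z$. Define the random density

$$P^h=p_0\tilde P+\sum_{i\ge1}p_ir_i .$$

We write $\bar C_i(P)=\int\alpha_i(z)C(z;P)\,dz$. This is within $h$ of $C(z;P)$ for every $z$ in cell $i$.

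**Lemma 5.3.** *Let $P=Q+pr_i+\nu$ and $P'=Q+(p+|\nu|)r_i$ be distributions, where $(Q,p,\nu)$ is nonnegative and independent of $r_i$, with $p\ge h^2/2$ and $|\nu|\le t$. Then*

$$\mathbb E\big(\bar C_i(P')-\bar C_i(P)\big)_+\le Ah\log(1+2t/h^2).$$

*Proof.* Let $P_\tau=(1-\tau)P+\tau P'$. By truthfulness and $r_i\le2\alpha_i$,

$$\frac d{d\tau}\bar C_i(P_\tau)\le|\nu|\iint\alpha_i(z)\big[K(z,w;P_\tau)-K(z,z;P_\tau)\big]r_i(w)\,dw\,dz\le2|\nu|\,I(\alpha_i;P_\tau).$$

The right side is nonnegative. By Lemma 4.2, its expectation given $(Q,p,\nu)$ is at most $Ah|\nu|/(p+\tau|\nu|)$. Integrate over $\tau$. ■

In particular, if the template $P'$ arises from the template $P$ by moving mass to $z$, then

$$\mathbb E\big(C(z;P'^h)-C(z;P^h)\big)_+\le Ah\log(1/h).\tag{9}$$

Here atoms that already lie in the cell of $z$ can be ignored, since moving them does not change $P^h$.

The next lemma transfers accuracy from $\mathcal D$ to the densities $P^h$.

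**Lemma 5.4.** *For every template $P$ and every $h$ there is a random $f\in\mathcal D$, determined by $P^h$ and taking finitely many values, such that $f\ge(1-h)P^h$ and, for every $n$ and every estimator,*

$$\mathbb E\sup_{z\in[0,1]}\big(C(z;P^h)-C(z;f)\big)_+\le4h .$$

*Proof.* Let $0<t\le h$. Each realization of $P^h$ has a continuous majorant with integral at most $1+t/2$. Multiplying this majorant by $1-t$ and adding a constant of at least $t/2$ gives a positive continuous density. So some member of $\mathcal D$ is at least $(1-t)P^h+t/4$. The realizations of $P^h$ form a totally bounded set in the sup norm. A finite $t/4$-net therefore gives a finitely-valued choice of $f\ge(1-t)P^h$.

In the rest of the proof, $o(1)$ refers to $t\to0$ with $h$ fixed, and is uniform over $n$ and the estimator. Put $P_i=(1-t)P^h+tr_i$. Lemma 5.3 gives

$$\mathbb E\big(\bar C_i(P_i)-\bar C_i(P^h)\big)_+=o(1).$$

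Moreover, $P_i$ is $P^h$ with the weight vector $\mathbf p=(p_1,\dots,p_{1/h})$ replaced by $(1-t)\mathbf p+t\mathbf e_i$. The laws of these two vectors are at total variation distance $o(1)$. Thus $\mathbb E\bar C_i(P_i)-\mathbb E\bar C_i(P^h)=o(1)$, and so

$$\mathbb E\big|\bar C_i(P_i)-\bar C_i(P^h)\big|=o(1).$$

Let $z_i$ be the center of cell $i$, and put $P_i'=(1-t)P^h+t\delta_{z_i}$. Lemma 5.3 gives $\mathbb E(\bar C_i(P_i)-\bar C_i(P_i'))_+=o(1)$. Lemma 2.2 gives $C(z_i;P_i')\le C(z_i;f)$.

Combining these bounds, $C(z;P^h)\le C(z;f)+3h+X_i$ throughout cell $i$, where $X_i\ge0$ and $\mathbb EX_i=o(1)$. Choose $t$ so small that $\sum_i\mathbb EX_i\le h$. ■

*Proof of Theorem 5.2.* Statement 2 implies statement 1.

To see that 3 implies 2, use the generalized median with phantoms $\inf\{y:H(y)\ge j/n\}$ for $1\le j<n$, where $\inf\emptyset=1$. It is dominant-strategy truthful (Moulin, 1980). For $y<y'$, the fraction of phantoms in $[0,y]$ lies asymptotically between $H(y)$ and $H(y')$. As $F$ is strictly increasing, $F+H<1$ to the left of $\theta(f)$ and $F+H>1$ to its right. The law of large numbers now gives consistency.

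For the remaining implication, let $(M_n)$ be as in statement 1. We first derive rules describing the limiting estimate on templates. We then use them to compare the values of $\theta$ at two densities.

*Step 1: Rules for templates.* Say that a template $P$ *lands in* a closed set $E$ if

$$\lim_{h\to0}\limsup_{n\to\infty}\mathbb E\operatorname{dist}(Y,E)=0,$$

where $Y$ is the output of $M_n$ on samples from $P^h$. From now on, $o(1)$ refers to this double limit.

Take $f$ from Lemma 5.4, and put $\vartheta=\theta(f)$. Since $f$ takes finitely many values, consistency gives $\mathbb E|Y-\vartheta|=\mathbb EC(\vartheta;P^h)=o(1)$. Also,

$$|Y-z|\le|Y-\vartheta|+C(\vartheta;P^h)+C(z;P^h).$$

It follows that

$$P\text{ lands in }[z-d,z+d]\iff\mathbb E\big(C(z;P^h)-d\big)_+=o(1),\tag{10}$$

where the forward direction is Jensen's inequality. We obtain three rules.

- **(A)** If $P$ lands in $[z-d,z+d]$, then so does any template that arises from $P$ by moving mass to $z$.
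- **(B)** Let $f\in\mathcal D$, and let $Q\le c_0f$ for a constant $c_0<1$. Then the template $Q+(1-|Q|)\delta_z$ lands in $[z-d,z+d]$, where $d=|\theta(f)-z|$.
- **(C)** Suppose that $P$ lands in $E$, that a continuous function $\Phi$ has a unique maximum over $E\cap[0,1]$ at $y$, and that $\mathbb E\Phi(Y)\ge\Phi(y)-o(1)$. Then $P$ lands at $y$.

Rule (A) follows from (9) and (10).

For (B), note that $Q'=p_0Q+\sum_ip_ir_i\le c_0f+4h\le f$ when $h$ is small. By Lemma 2.2, $C(z;Q'+(1-|Q'|)\delta_z)\le C(z;f)$, which tends to $d$. By Lemma 5.3, replacing the atom with the rough density of its cell increases the cost by $o(1)$ in expected positive part. Now apply (10).

Rule (C) follows by compactness. So does the fact that a template that lands in two sets lands in their intersection.

*Step 2: Two-point templates.* Let $f_1,f_2\in\mathcal D$ have CDFs $F_1,F_2$, and suppose that $y_1=\theta(f_1)<y_2=\theta(f_2)$. We claim that

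$$F_1(y_1)\ge F_2(y_2).\tag{11}$$

Suppose not, and fix $p$ with $F_1(y_1)<p<F_2(y_2)$. For $y_1\le a\le b\le y_2$, put

$$P(a,b)=p\delta_a+(1-p)\delta_b .$$

Every $z\in[y_1,y_2]$ is a limit of values of $\theta$. So (B), with $Q=0$, shows that $\delta_z$ lands at $z$. The template $P(a,b)$ arises from $\delta_a$ by moving mass to $b$, and also from $\delta_b$ by moving mass to $a$. By (A), it lands in both $[a,2b-a]$ and $[2a-b,b]$, and hence in $[a,b]$.

*Step 3: $P(y_1,y_1+c)$ lands at $y_1$ for some $c>0$.* Choose $c,\eta>0$ with $y_1+4c<y_2$ and $F_1(y_1+4c)+2\eta<p$. Let $\alpha$ be $f_1$ conditioned on $J=[y_1+4c,1]$, and let $r$ be its $\frac12$-roughening with $\ell=c$. Consider the templates

$$P_\tau=(p-\eta)\delta_{y_1}+\eta r+(1-p)\big[(1-\tau)\alpha+\tau\delta_{y_1+c}\big],\qquad\tau\in[0,1].$$

The density part of $P_0$ is at most $(1-p+2\eta)\alpha$, which is at most $c_0f_1$ for some $c_0<1$. By (B), $P_0$ lands at $y_1$. By (A), each $P_\tau$ lands in $[y_1,y_1+2c]$.

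Apply Lemma 4.2 to $r$, conditionally on the other randomness in $P_\tau^h$, and then use Jensen's inequality. For each $\tau$, we get

$$\mathbb E\,I(\alpha;P_\tau^h)\le(A/\eta)\Pr[Y>y_1+3c]^{1/2}=o(1).$$

These bounds are uniformly bounded, so their integral over $\tau$ is also $o(1)$.

Let $\Phi(y)=\int\alpha(z)|z-y|\,dz$. As in (8), truthfulness gives

$$\frac d{d\tau}\mathbb E_{P_\tau^h}\Phi(Y)\ge-I(\alpha;P_\tau^h).$$

Hence $\mathbb E\Phi(Y)\ge\Phi(y_1)-o(1)$ under $P_1^h$. The function $\Phi$ is strictly decreasing on $[y_1,y_1+2c]$, so $P_1$ lands at $y_1$ by (C). Finally, move the mass $\eta r$ to $y_1$. By (A), $P(y_1,y_1+c)$ lands at $y_1$.

*Step 4: The contradiction.* This step adapts the uncompromisingness argument of Border and Jordan (1983). Suppose that $P(y_1,b)$ lands at $y_1$, where $y_1+c\le b<y_2$. Let $b'=\min(b+c/2,y_2)$. The template $P(y_1,b)$ arises from $P(y_1,b')$ by moving mass to $b$. So by (9), under $P(y_1,b')^h$,

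$$\mathbb E|Y-b|\ge b-y_1-o(1).$$

By Step 2, $P(y_1,b')$ lands in $[y_1,b']$, and on this interval $|y-b|$ has its unique maximum at $y_1$. By (C), $P(y_1,b')$ lands at $y_1$.

After finitely many such steps, $P(y_1,y_2)$ lands at $y_1$. The mirror image of Steps 3 and 4 applies to $f_2$, since $1-F_2(y_2)<1-p$. It shows that the same template lands at $y_2$. This contradiction proves (11).

*Step 5: The phantoms.* Define the nondecreasing function

$$H(y)=\sup\{1-F(\theta(f)):f\in\mathcal D,\ \theta(f)\le y\},\qquad\sup\emptyset=0 .$$

Fix $f\in\mathcal D$. At $y=\theta(f)$ we have $F(y)+H(y)\ge1$. For $y<\theta(f)$, (11) gives $H(y)\le1-F(\theta(f))<1-F(y)$. So $\theta$ is the generalized quantile defined by $H$. ■

Lemmas 5.3 and 5.4 hold uniformly in $n$, so they also give a quantitative bound.

**Corollary 5.5.** *Every dense family has a finite subfamily with the following property. For every $n$, every dominant-strategy truthful estimator has MSE at least $1/65$ for the mean on some member of the subfamily.*

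*Proof.* Let $P=\frac12\delta_0+\frac12\delta_1$ and $P'=\frac12\delta_0+\frac12\delta_{1/2}$. Take the finitely many densities that Lemma 5.4 provides for these two templates. Their means are within $Ah$ of $1/2$ and $1/4$, respectively.

If the MSE is at most $R$ on all of them, then $\mathbb EC(\frac12;P^h)$ and $\mathbb EC(\frac14;P'^h)$ are both at most $\sqrt R+Ah$. By the triangle inequality and (9),

$$\tfrac14\le\mathbb EC(\tfrac14;P'^h)+\mathbb EC(\tfrac12;P'^h)\le2\sqrt R+Ah\log(1/h).$$

For a small absolute constant $h$, this forces $R\ge1/65$. ■

A finite set of polynomial densities lies in $\mathcal H(s,L)$ once $L$ is large. So Theorem 3.2 cannot be strengthened to dominant strategies, for any $s$.

## 6. Discussion

The inconsistency found by Caragiannis et al. (2016) survives both randomization and smoothness, as long as honesty must be optimal against every population. It disappears when honesty need only be optimal against populations that are smoother than Lipschitz.

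Two quantitative questions remain. Our bounds for $s>1$ differ by logarithmic factors. At $s=1$ we prove a lower bound of order $\log^{-5}n$, and we do not know whether consistency is possible.

The positive result also has limits. It makes honesty a strict equilibrium, but does not exclude other equilibria. It relies on costs being distances, since Lemma 2.3 is what allows a small change in the lottery to reward a narrow range of values. For other cost functions, and for Euclidean distance in higher dimensions, the expansion in Lemma 4.1 suggests that the threshold is set by the singularity of the cost at zero. We leave this open.

## References

Border, K. C. and Jordan, J. S. Straightforward elections, unanimity and phantom voters. *Review of Economic Studies*, 50(1):153–170, 1983.

Caragiannis, I., Procaccia, A. D., and Shah, N. Truthful univariate estimators. In *Proceedings of ICML*, 2016.

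Chen, Y., Podimata, C., Procaccia, A. D., and Shah, N. Strategyproof linear regression in high dimensions. In *Proceedings of EC*, pp. 9–26, 2018.

Daubechies, I. *Ten Lectures on Wavelets*. SIAM, 1992.

Dekel, O., Fischer, F., and Procaccia, A. D. Incentive compatible regression learning. *Journal of Computer and System Sciences*, 76(8):759–777, 2010.

Ehlers, L., Peters, H., and Storcken, T. Strategy-proof probabilistic decision schemes for one-dimensional single-peaked preferences. *Journal of Economic Theory*, 105(2):408–434, 2002.

Feldman, M. and Wilf, Y. Strategyproof facility location and the least squares objective. In *Proceedings of EC*, 2013.

Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

Hao, S. and Duan, L. Aligning LLMs with strategic human feedback: Truthful aggregation without monetary incentives. arXiv:2612.10364, 2026.

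Hellwig, M. F. Social choice in large populations with single-peaked preferences. Discussion Paper 2021/18, Max Planck Institute for Research on Collective Goods, 2021.

Huang, Y., Pan, Y., Mitzenmacher, M., Tambe, M., and Chen, Y. Tight efficiency guarantees for strategyproof linear regression. arXiv:2609.33976, 2026.

Lu, P., Sun, X., Wang, Y., and Zhu, Z. A. Asymptotically optimal strategy-proof mechanisms for two-facility games. In *Proceedings of EC*, 2010.

Moulin, H. On strategy-proofness and single-peakedness. *Public Choice*, 35:437–455, 1980.

Nissim, K., Smorodinsky, R., and Tennenholtz, M. Approximately optimal mechanism design via differential privacy. In *Proceedings of ITCS*, 2012.

Núñez, M. and Pivato, M. Truth-revealing voting rules for large populations. *Games and Economic Behavior*, 113:285–305, 2019.

Procaccia, A. D. and Tennenholtz, M. Approximate mechanism design without money. *ACM Transactions on Economics and Computation*, 1(4), 2013.

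Stone, C. J. Optimal rates of convergence for nonparametric estimators. *Annals of Statistics*, 8(6):1348–1360, 1980.
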